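# The Price of Continuity: Nearly Tight Rank Bounds for Preference-Conditioned Adapters under Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Many multi-objective alignment methods replace retraining by one low-rank adapter that takes a preference vector as input. We ask what rank this requires. We consider $k$ client losses that are convex in the weight update, with condition number $\kappa$, and allow any continuous dependence on the preference. The adapter must match the best rank-$r$ update at every preference, up to an arbitrarily small error. We prove that the rank needed in the worst case lies between $\max\{\lceil h\rceil,\,r+\mu-1\}$ and $\min\{kr,\,\lceil h\rceil+\mu-1\}$, where $h=r\kappa k/(k+\kappa-1)$ and $\mu\approx\sqrt{2k}$. The bounds are within a factor of two, and coincide for two clients, for $\kappa=1$ and for large $\kappa$. When $\kappa>1$, they also hold for ridge-regularized DPO with log-linear policies. If the two LoRA factors must themselves be continuous, $r\ge2$ and $\kappa>1$, the inner dimension needed over all losses of condition number $\kappa$ is $\Theta(r\min\{\kappa,k\}+k)$. We also find the exact worst-case error ratio of continuous low-rank aggregation. The lower bounds are topological and hold for conditioning networks of any size. All results concern what an adapter can represent, not the cost of training it.

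## 1 Introduction

Users weigh helpfulness, harmlessness and other objectives differently, and retraining a language model for each weighting is impractical. A common remedy is to condition a low-rank adapter (Hu et al., 2022) on the vector of weights (Zhong et al., 2024; Dimitriadis et al., 2025; Lin et al., 2025). FedMOPA (Anonymous) carries this idea to federated learning, where each client holds one objective. Its update $BW(\alpha)A$ has the rank of an ordinary adapter, and is meant to serve every preference $\alpha$ without retraining.

If such an adapter falls short, one might blame the conditioning network and enlarge it. But the update produced by any standard network is still a continuous function of the preference, and low-rank matrices do not form a convex set. This leads to our question: *What rank does a continuous preference-conditioned adapter need in order to be as good as retraining?*

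Three obstacles arise even when the losses are convex.

- **Challenge 1: Competing Optima.** The best rank-$r$ update can jump as the preference moves. Up to $k$ such updates meet at one preference, and a continuous adapter has to blend them.
- **Challenge 2: Singular Value Crossings.** Even for the squared Frobenius loss, truncated SVD is discontinuous where singular values collide. With three or more clients, small perturbations do not remove all collisions.
- **Challenge 3: Continuous Factors.** A continuous matrix of low rank need not have continuous factors of the same inner dimension.

We bound the cost of each obstacle from both sides. Our construction interpolates retrained adapters, takes one gradient step, and applies a continuous substitute for truncated SVD. Our lower bounds use the theorems of Brouwer and Borsuk–Ulam.

Our contributions, all for losses convex in the update, are as follows.

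- We determine, within a factor of two, the worst-case rank needed to retain any fraction $\varphi$ of the improvement from retraining (Theorem 1). For $\varphi=1$ it is $\Theta(r\min\{\kappa,k\}+\sqrt k)$. An adapter that stays at rank $r$ may retain only the fraction $k/(\kappa(k-1)+1)$ at some preference. It may retain nothing once $k\ge(r+1)(r+2)/2$.
- For $\varphi=1$, $r\ge2$ and $\kappa>1$, we show that generating the factors continuously changes $\sqrt k$ to $k$ (Theorem 2).
- We compute the exact worst-case ratio between the squared errors of continuous aggregation and of truncated SVD (Theorem 3).
- For general convex losses and ranks $r\le s<kr$, we show that the best $\Lambda$-Lipschitz adapter fails on a $\Theta(\Lambda^{-\lfloor s/r\rfloor})$ fraction of preferences in the worst case (Theorem 4).

## 2 Preliminaries

### 2.1 Direct Preference Optimization

Let $X\in\mathbb R^{m\times n}$ be the update to a frozen weight matrix. A log-linear policy has the form $\pi_X(y\mid x)\propto\pi_{\rm base}(y\mid x)\exp\langle X,\Phi(x,y)\rangle$, with matrix-valued features $\Phi$. Its DPO loss (Rafailov et al., 2023), with a ridge penalty, is

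$$
L(X)=\mathbb E_{(x,y^w,y^l)}\,\ell\big(\langle X,\Phi(x,y^w)-\Phi(x,y^l)\rangle\big)+\tfrac\lambda2\|X\|^2,\qquad \ell(z)=\log(1+e^{-z}). \tag{1}
$$

The temperature is absorbed into $\Phi$. This loss is smooth and strongly convex. Convex losses also arise when a network is linearized in its weights, as in the analysis of LoRA by Jang et al. (2024).

### 2.2 Conditioned Adapters

Matrix norms are Frobenius unless marked otherwise. The singular values of $Z$ are $\sigma_1\ge\sigma_2\ge\cdots$, padded with zeros. The quantity $T_s(Z)=\sum_{i>s}\sigma_i(Z)^2$ is the squared distance from $Z$ to the matrices of rank at most $s$. Preferences lie in the simplex $\Delta=\Delta_{k-1}\subset\mathbb R^k$, with $k\ge2$.

**Definition 1** (Rank and Width). *A conditioned adapter of rank $s$ is a continuous map $X:\Delta\to\mathbb R^{m\times n}$ with $\operatorname{rank}X(\alpha)\le s$ for all $\alpha$. It has width $s$ if $X(\alpha)=B(\alpha)A(\alpha)$ for continuous maps $B:\Delta\to\mathbb R^{m\times s}$ and $A:\Delta\to\mathbb R^{s\times n}$.*

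Width $s$ implies rank $s$. FedMOPA's TriLoRA has width $s$ when its core is $s\times s$. So does a hypernetwork that outputs factors of inner dimension $s$. A weighted sum of $k$ rank-$r$ adapters has width $kr$.

## 3 Methodology

### 3.1 Problem Formulation

Client $i$ has a loss $L_i$, and $L_\alpha=\sum_i\alpha_iL_i$. Fix $r\ge1$. The *gain* of an update over the base model, and the gain from retraining at rank $r$, are

$$
\Gamma_\alpha(X)=L_\alpha(0)-L_\alpha(X),\qquad g(\alpha)=\sup_{\operatorname{rank}X\le r}\Gamma_\alpha(X).
$$

**Assumption 1.** *Each $L_i:\mathbb R^{m\times n}\to\mathbb R$ is convex and bounded below.*

**Assumption 2.** *For some $c>0$, each $L_i$ is $c$-strongly convex and has a $\kappa c$-Lipschitz gradient.*

We rescale so that $c=1$. We write $\kappa=\infty$ when only Assumption 1 is imposed.

**Definition 2** (Thresholds). *Fix $k,r,\kappa$ and $\varphi\in(0,1]$. Let $s^*$ be the least $s$ with the following property. For all $m,n$, all losses satisfying the assumptions and all $\eta>0$, some conditioned adapter of rank $s$ satisfies*

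$$
\Gamma_\alpha(X(\alpha))\ge\varphi\,g(\alpha)-\eta\qquad\text{for all }\alpha\in\Delta. \tag{2}
$$

*Define $w^*$ in the same way with width in place of rank.*

The answer involves two numbers:

$$
h=\frac{r\,\kappa\varphi\,k}{k+(\kappa-1)\varphi},\qquad \mu=\max\Big\{j:\ \frac{j(j+1)}2\le k\Big\}. \tag{3}
$$

We set $h=kr$ when $\kappa=\infty$. In all cases $h$ lies between $\frac12r\min\{\kappa\varphi,k\}$ and $r\min\{\kappa\varphi,k\}$.

### 3.2 Framework

The construction has three steps. Their proofs are in Appendix A.1.

#### 3.2.1 Interpolation

**Lemma 1.** *Under Assumption 1, $g$ is continuous. For every $\eta>0$ there is a triangulation of $\Delta$, with barycentric coordinates $\lambda_v$, and there are matrices $X_v$ of rank at most $r$, such that $\Gamma_\alpha(X_v)\ge g(\alpha)-\eta$ whenever $\lambda_v(\alpha)>0$. Moreover, $\bar X(\alpha)=\varphi\sum_v\lambda_v(\alpha)X_v$ has width $kr$ and satisfies (2).*

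#### 3.2.2 Rank Reduction

Strong convexity makes an average better than its constituents. The next lemma spends this surplus on lowering the rank.

**Lemma 2.** *Let $L$ be $1$-strongly convex with a $\kappa$-Lipschitz gradient. Let $\Xi$ be a random matrix with finitely many values. Suppose $\mathbb E\operatorname{rank}\Xi\le\varphi r$ and $X=\mathbb E\,\Xi$ has rank at most $kr$. Put $Z=X-\nabla L(X)/\kappa$. Then every matrix $Y$ satisfies*

$$
L(Y)\le\mathbb E L(\Xi)+\frac\kappa2\Big(\|Y-Z\|^2-T_{\lceil h\rceil}(Z)\Big).
$$

#### 3.2.3 Continuous Truncation

It remains to approximate $Z(\alpha)$ continuously.

**Lemma 3.** *Let $Z:\Delta\to\mathbb R^{m\times n}$ be continuous, and let $\eta>0$ and $s\ge1$.*

*(a) Put $\nu=\min\{\mu,s+1\}$. Some conditioned adapter $Y$ of rank $s$ satisfies $\|Y-Z\|^2\le T_s(Z)+(\nu-1)\sigma_{s+1}(Z)^2+\eta$ on $\Delta$. If $k=2$, it has width $s$.*

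*(b) Some conditioned adapter $Y$ of width $s+k-1$ satisfies $\|Y-Z\|^2\le T_s(Z)+\eta$ on $\Delta$.*

**Algorithm 1** (Constructing the conditioned adapter, $\kappa<\infty$)

1. Store the retrained updates $X_v$ of Lemma 1.
2. For a preference $\alpha$, form $\bar X(\alpha)=\varphi\sum_v\lambda_v(\alpha)X_v$.
3. Set $Z(\alpha)=\bar X(\alpha)-\kappa^{-1}\sum_i\alpha_i\nabla L_i(\bar X(\alpha))$.
4. Apply Lemma 3 to $Z$. Output the result at rank $\lceil h\rceil+\mu-1$, or at width $\lceil h\rceil+k-1$.

## 4 Rank Analysis

We now state the main results. The proofs are in the appendix.

**Theorem 1** (Rank). *For all $k\ge2$, $r\ge1$, $\kappa\in[1,\infty]$ and $\varphi\in(0,1]$,*

$$
\max\{\lceil h\rceil,\ \mu\}\ \le\ s^*\ \le\ \min\{kr,\ \lceil h\rceil+\mu-1\}.
$$

*If $\varphi=1$, then also $s^*\ge r+\mu-1$. The lower bounds hold for quadratic losses. If $\kappa>1$, they also hold for DPO losses of the form (1).*

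The bounds differ by a factor of less than two. They coincide in the following cases.

| Regime | $s^*$ |
|---|---|
| $k=2$ | $\lceil h\rceil$, which is $\lceil 2\kappa r/(\kappa+1)\rceil$ for $\varphi=1$ |
| $\kappa=1$ and $\varphi=1$ | $r+\mu-1$ |
| $\kappa\varphi\ge k^2r$, including $\kappa=\infty$ | $kr$ |
| $h\le1$ | $\mu$ |

For example, take three clients, $r=8$ and $\kappa=10$. The worst-case rank needed to match retraining is then 20 or 21. For general convex losses, guaranteeing any positive fraction of the gain requires the full rank $kr$.

**Theorem 2** (Width). *For the same parameters,*

$$
s^*\le w^*\le\min\{kr,\ \lceil h\rceil+k-1\},
$$

*and $w^*=\lceil h\rceil$ when $k=2$. If $\varphi=1$, $r\ge2$ and $\kappa>1$, then*

$$
w^*\ge r+\lfloor(k-1)/2\rfloor.
$$

Under the last three conditions, this determines $w^*$ within a factor of three. With $r$ and $\kappa$ fixed, the rank grows like $\sqrt{2k}$, while the width grows linearly in $k$. It can therefore be much cheaper in rank to generate the update continuously and factor it afterwards than to generate the factors.

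The next theorem concerns aggregation error. A server holds client updates $M_1,\dots,M_k$ of arbitrary rank, and wants a low-rank surrogate for $M_\alpha=\sum_i\alpha_iM_i$.

**Theorem 3** (Aggregation). *Let $s\ge r$. Consider the constants $\rho\ge1$ such that, for all $M_1,\dots,M_k$ and $\eta>0$, some conditioned adapter $Y$ of rank $s$ satisfies*

$$
\|Y(\alpha)-M_\alpha\|^2\le\rho\,T_r(M_\alpha)+\eta\qquad\text{for all }\alpha\in\Delta .
$$

*The least such constant is*

$$
\rho^*=\max\Big\{1,\ \frac{\min\{\mu,s+1\}}{s+1-r}\Big\}.
$$

At equal ranks, continuity is free for two clients and doubles the squared error for three. The factor reaches $r+1$ at $k=(r+1)(r+2)/2$ and stays there.

Theorems 1 to 3 concern the worst preference. A steep adapter can confine its failures to a small set, and the next result measures that set. Volumes are taken under the uniform distribution on $\Delta$, and Lipschitz constants refer to the $\ell_1$ distance on $\Delta$.

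**Theorem 4** (Fraction of Preferences). *Let $r\le s<kr$ and $q=\lfloor s/r\rfloor$.*

*(a) For all losses satisfying Assumption 1 and every $\eta>0$, there is a constant $C$ with the following property. For each $\Lambda\ge1$, some $\Lambda$-Lipschitz adapter of rank $s$ has gain at least $g(\alpha)-\eta$ outside a set of volume $C\Lambda^{-q}$.*

*(b) Suppose $s$ is less than the value of $h$ for $q+1$ clients. Then there are quadratic losses satisfying Assumption 2 and a constant $c>0$ with the following property. For each $\Lambda\ge1$, every $\Lambda$-Lipschitz adapter of rank $s$ has gain at most $\varphi g(\alpha)-c$ on a set of volume at least $c\Lambda^{-q}$.*

The hypothesis of (b) holds for all large $\kappa$. When $s=r$ and $\varphi=1$, it holds for every $\kappa>1$.

Hard routing among several adapters does not reduce the total rank needed.

**Corollary 1.** *If $s<s^*$, there are admissible losses and an $\eta>0$ with the following property. For any finite family of conditioned adapters whose ranks sum to at most $s$, there is a preference at which every member has gain below $\varphi g(\alpha)-\eta$.*

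## 5 Hard Instances

The rank lower bounds use the following consequence of Brouwer's theorem (Hartman & Stampacchia, 1966).

**Lemma 4.** *Let $K$ be a nonempty compact convex subset of a Euclidean space, and let $F$ be a continuous map from $K$ to that space. Then some $x^*\in K$ minimizes $x\mapsto\langle x,F(x^*)\rangle$ over $K$.*

Indeed, any fixed point of $x\mapsto\operatorname{proj}_K(x-F(x))$ has this property. In our setting the lemma yields a preference that puts all its weight on what the adapter, at that same preference, serves worst.

### 5.1 Competing Optima

**Setup.** Let $\kappa<\infty$ and $m=n=kr$. Let $E_i$ be the diagonal projector onto the $i$-th block of $r$ coordinates, and put $\tau_i(X)=\langle E_i,X\rangle$. Define

$$
Q(X)=\kappa\|X\|^2-\frac{\kappa-1}{r}\sum_{i=1}^k\tau_i(X)^2,\qquad L_i(X)=\tfrac12Q(X)-\tau_i(X). \tag{4}
$$

The form $Q$ has eigenvalue $1$ on the span of the $E_i$ and eigenvalue $\kappa$ on its complement. Client $i$'s own optimum is $E_i$, which has rank $r$.

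**Proposition 1.** *For the losses (4), $g(\alpha)\ge r/(2k^2)$ for all $\alpha$. If $1\le s\le kr$, every conditioned adapter of rank $s$ has a preference at which its gain is at most $\psi_s\,r/(2k^2)$, where*

$$
\psi_s=\Big(\frac{\kappa r}{s}-\frac{\kappa-1}{k}\Big)^{-1}.
$$

In particular, an adapter of rank $r$ retains at most the fraction $\psi_r=k/(\kappa(k-1)+1)$ of the retrained gain at some preference.

### 5.2 Singular Value Crossings

**Setup.** Let $\nu=\min\{\mu,s+1\}$ and $a=s+1-\nu$. Let $K_\nu$ be the set of positive semidefinite $\nu\times\nu$ matrices of trace one. Its dimension is $\nu(\nu+1)/2-1\le k-1$. Choose the vertices $N_i$ of a simplex that contains $K_\nu$ and lies in its affine hull, repeating a vertex if clients are left over. For $R\ge2$, define

$$
M_i=\operatorname{diag}(R\,I_a,\ N_i),\qquad L_i(X)=\tfrac12\|X-M_i\|^2. \tag{5}
$$

These losses have $\kappa=1$. We identify $K_\nu$ with a convex set of preferences supported on the distinct vertices, and write $M(N)=\operatorname{diag}(RI_a,N)$.

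**Proposition 2.** *Let $Y$ be a conditioned adapter of rank $s$ for the losses (5).*

*(a) If $s<\mu$, there is an $N\in K_\nu$ at which $Y$ has gain at most $0$, while $g\ge1/(2\nu^2)$.*

*(b) For any $s$, there is an $N\in K_\nu$ with $\|Y-M(N)\|^2\ge\|N\|^2-2/(R-1)$.*

Thus for $k\ge(s+1)(s+2)/2$, some preference is served no better than by the base model, although the losses are perfectly conditioned.

## 6 Related Work

Preference conditioning through hypernetworks was studied by Navon et al. (2021). Low-rank versions include Panacea (Zhong et al., 2024), PaLoRA (Dimitriadis et al., 2025), PARM (Lin et al., 2025) and FedMOPA (Anonymous). Kim et al. (2026) instead cover the preferences by a finite portfolio of policies. Guo et al. (2025) and Gupta et al. (2026) address the bias from averaging LoRA factors, and He et al. (2026) merge several adapters into one of low rank. Rank requirements for a single task are studied by Jang et al. (2024) and Conangla Planes (2026). For one objective, Axiotis & Sviridenko (2022) compete with the best sparse or low-rank solution using a budget that is larger by a factor linear in $\kappa$. Their extra budget pays for efficient computation, whereas ours is needed even with unlimited computation.

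Topological limits on continuous approximation go back at least to DeVore et al. (1989); see also Kainen et al. (1999). We are not aware of earlier bounds on the rank that continuity costs in terms of the number of objectives and the condition number.

Several ingredients are borrowed. Lemma 2 refines Maurey's sampling argument (Pisier, 1981), using the variational form of the $k$-support norm (Argyriou et al., 2012) and unbiased low-rank rounding (Benzing et al., 2019). Lemma 3(a) uses the codimension count of von Neumann & Wigner (1929). The same triangular numbers appear in the rank bounds of Barvinok (1995) and Pataki (1998). The upper bound $(s+1)/(s+1-r)$, which ignores $k$, is the kind familiar from singular value shrinkage (Ghashami et al., 2016). Lemma 3(b) uses subspace iteration (Halko et al., 2011) with one sketch for all parameters, as proposed for randomized SVD by Kressner & Lam (2024). The embedding of projective space in Appendix A.4 follows Hopf (1940).

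## 7 Conclusion

For convex losses, replacing retraining by one continuous adapter has a worst-case cost in rank that no conditioning network can remove. We determined this cost within a factor of two, and exactly in several regimes. Outside those regimes an additive gap of at most $\mu-1$ remains. The linear lower bound on width uses general smooth convex losses, and we have not shown it for DPO losses. Our construction assumes nearly optimal retrained adapters on a fine mesh, so efficient training at these ranks remains open. Our upper bounds do not cover nonconvex losses.

## References

Anonymous. FedMOPA: Federated multi-objective preference alignment for large language models. Manuscript under review.

A. Argyriou, R. Foygel, and N. Srebro. Sparse prediction with the $k$-support norm. *NeurIPS*, 2012.

K. Axiotis and M. Sviridenko. Iterative hard thresholding with adaptive regularization: Sparser solutions without sacrificing runtime. *ICML*, 2022.

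A. Barvinok. Problems of distance geometry and convex properties of quadratic maps. *Discrete & Computational Geometry*, 1995.

F. Benzing, M. Gauy, A. Mujika, A. Martinsson, and A. Steger. Optimal Kronecker-sum approximation of real time recurrent learning. *ICML*, 2019.

G. Conangla Planes. How much rank does LoRA need? Rank-error bounds for transformer attention. arXiv:2608.26052, 2026.

R. DeVore, R. Howard, and C. Micchelli. Optimal nonlinear approximation. *Manuscripta Mathematica*, 1989.

N. Dimitriadis, P. Frossard, and F. Fleuret. Pareto low-rank adapters: Efficient multi-task learning with preferences. *ICLR*, 2025.

M. Ghashami, E. Liberty, J. Phillips, and D. Woodruff. Frequent directions: Simple and deterministic matrix sketching. *SIAM Journal on Computing*, 2016.

P. Guo et al. Selective aggregation for low-rank adaptation in federated learning. *ICLR*, 2025.

S. Gupta, S. Shanker, and A. Sethi. Amortizing federated adaptation: Hypernetwork driven LoRA for personalized foundation models. arXiv:2606.06154, 2026.

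N. Halko, P.-G. Martinsson, and J. Tropp. Finding structure with randomness. *SIAM Review*, 2011.

P. Hartman and G. Stampacchia. On some non-linear elliptic differential-functional equations. *Acta Mathematica*, 1966.

Z. He et al. Compress then merge: From multiple LoRAs into one low-rank adapter. arXiv:2606.03723, 2026.

H. Hopf. Systeme symmetrischer Bilinearformen und euklidische Modelle der projektiven Räume. *Vierteljahrsschrift der Naturforschenden Gesellschaft in Zürich*, 1940.

E. Hu et al. LoRA: Low-rank adaptation of large language models. *ICLR*, 2022.

U. Jang, J. Lee, and E. Ryu. LoRA training in the NTK regime has no spurious local minima. *ICML*, 2024.

P. Kainen, V. Kůrková, and A. Vogt. Approximation by neural networks is not continuous. *Neurocomputing*, 1999.

C. W. Kim et al. Many preferences, few policies: Compact portfolios for multi-objective LLM alignment. arXiv:2604.04144, 2026.

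D. Kressner and H. Y. Lam. Randomized low-rank approximation of parameter-dependent matrices. *Numerical Linear Algebra with Applications*, 2024.

B. Lin et al. PARM: Multi-objective test-time alignment via preference-aware autoregressive reward model. *ICML*, 2025.

A. Navon, A. Shamsian, G. Chechik, and E. Fetaya. Learning the Pareto front with hypernetworks. *ICLR*, 2021.

G. Pataki. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. *Mathematics of Operations Research*, 1998.

G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.

R. Rafailov et al. Direct preference optimization: Your language model is secretly a reward model. *NeurIPS*, 2023.

L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

J. von Neumann and E. Wigner. Über das Verhalten von Eigenwerten bei adiabatischen Prozessen. *Physikalische Zeitschrift*, 1929.

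Y. Zhong et al. Panacea: Pareto alignment via preference adaptation for LLMs. *NeurIPS*, 2024.

## A Appendix

We use the following standard facts.

- A semialgebraic family of nonempty sets has a semialgebraic selection. The union of a $p$-dimensional semialgebraic family of sets of dimension at most $d$ has dimension at most $p+d$ (van den Dries, 1998).
- The real symmetric matrices with an eigenvalue of multiplicity at least $j$ form a semialgebraic set of codimension at least $j(j+1)/2-1$ (von Neumann & Wigner, 1929).
- Every vector bundle over a simplex is trivial.
- A continuous odd map $S^t\to\mathbb R^d\setminus\{0\}$ exists only if $d\ge t+1$ (Borsuk–Ulam).

### A.1 Proofs of Lemmas 1 to 3

*Proof of Lemma 1.* The function $g$ is a supremum of linear functions, so it is convex and lower semicontinuous. Also $0\le g\le g_{\max}:=\max_ig(e_i)<\infty$. As $\alpha\to\alpha'$, we can write $\alpha=(1-t)\alpha'+t\beta$ with $\beta\in\Delta$ and $t\to0$. Then $g(\alpha)\le g(\alpha')+tg_{\max}$, so $g$ is continuous.

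The sets $\{\alpha:\Gamma_\alpha(X)>g(\alpha)-\eta\}$, for $X$ of rank at most $r$, therefore form an open cover of $\Delta$. Take an iterated barycentric subdivision so fine that the star of each vertex $v$ lies in one of these sets. Let $X_v=B_vA_v$ be the corresponding matrix, with inner dimension $r$. Concavity of $\Gamma_\alpha$ and $\Gamma_\alpha(0)=0$ give (2) for $\bar X$.

The vertices of a barycentric subdivision can be colored with $k$ colors so that the vertices of each simplex have distinct colors. For each color, form the sums $\sum_v\sqrt{\varphi\lambda_v}\,B_v$ and $\sum_v\sqrt{\varphi\lambda_v}\,A_v$ over the vertices of that color. At each $\alpha$, at most one of these vertices has $\lambda_v(\alpha)>0$. Concatenating the $k$ pairs of sums gives continuous factors of $\bar X$ with inner dimension $kr$. ∎

*Proof of Lemma 2.* Write $X=\sum_ix_iu_iv_i^\top$ as a singular value decomposition with at most $kr$ terms, all with $x_i>0$. Let $P$ be the orthogonal projector onto the column space of $\Xi$, and put $p_i=\mathbb E\|Pu_i\|^2\le1$. Then $\sum_ip_i\le\mathbb E\operatorname{rank}\Xi\le\varphi r$. By Cauchy–Schwarz,

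$$
x_i^2=\big(\mathbb E\langle Pu_i,\Xi v_i\rangle\big)^2\le p_i\,\mathbb E\|\Xi v_i\|^2 .
$$

Hence $p_i>0$, and

$$
\mathbb E\|\Xi-X\|^2=\mathbb E\|\Xi\|^2-\|X\|^2\ge\sum_ix_i^2\,(1/p_i-1). \tag{6}
$$

Let $f(p)=\kappa p/(1+(\kappa-1)p)$. This function is increasing and concave on $[0,1]$, with $f(0)=0$ and $f(1)=1$. It satisfies $1/f(p)-1=(1/p-1)/\kappa$. Pad the list of $p_i$ with zeros to length $kr$. Jensen's inequality gives

$$
\sum_if(p_i)\le kr\,f(\varphi/k)=h .
$$

The polytope of vectors in the unit cube with sum at most $\lceil h\rceil$ has integral vertices. So there are random bits $\xi_i$ with $\mathbb E\xi_i=f(p_i)$ and $\sum_i\xi_i\le\lceil h\rceil$. Define

$$
\hat Y=\sum_i\frac{\xi_i}{f(p_i)}\,x_iu_iv_i^\top .
$$

This matrix has rank at most $\lceil h\rceil$ and mean $X$. By (6),

$$
\mathbb E\|\hat Y-X\|^2=\sum_ix_i^2\,\big(1/f(p_i)-1\big)\le\frac1\kappa\,\mathbb E\|\Xi-X\|^2 .
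$$

Let $U(Y)=L(X)+\langle\nabla L(X),Y-X\rangle+\frac\kappa2\|Y-X\|^2$. Smoothness gives $L\le U$. Strong convexity gives

$$
\mathbb E\,U(\hat Y)\le L(X)+\tfrac12\mathbb E\|\Xi-X\|^2\le\mathbb EL(\Xi).
$$

Finally, $U(Y)$ equals a constant plus $\frac\kappa2\|Y-Z\|^2$, and $\|\hat Y-Z\|^2\ge T_{\lceil h\rceil}(Z)$. Therefore $U(Y)\le\mathbb E\,U(\hat Y)+\frac\kappa2\big(\|Y-Z\|^2-T_{\lceil h\rceil}(Z)\big)$, which proves the lemma. ∎

*Proof of Lemma 3(a).* If $s\ge m$, take $Y=Z$. Otherwise fix $\tau>0$, and approximate $ZZ^\top$ uniformly by a polynomial map $H_0$ into the symmetric matrices.

The set $\Sigma$ of matrices with an eigenvalue of multiplicity at least $\mu+1$ has codimension at least $(\mu+1)(\mu+2)/2-1\ge k$. Since $\dim\Delta=k-1$, the set $\{S-H_0(\alpha):S\in\Sigma,\ \alpha\in\Delta\}$ has empty interior. Adding a small constant matrix outside this set to $H_0$ gives a continuous map $H$ that avoids $\Sigma$ and satisfies $\|H-ZZ^\top\|_{\rm op}\le\tau$.

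Let $\omega_1\ge\dots\ge\omega_m$ be the eigenvalues of $H$, and let $a=s+1-\nu$. If $a\ge1$, then $\nu=\mu$, so $\omega_a>\omega_{s+1}$ throughout $\Delta$. In that case choose $\delta\in(0,\tau]$ no larger than the minimum of this gap. If $a=0$, take $\delta=\tau$. Define

$$
f_\alpha(x)=\min\Big\{1,\ \max\Big\{0,\ \frac{x-\omega_{s+1}(\alpha)}{\delta}\Big\}\Big\},\qquad Y(\alpha)=f_\alpha(H(\alpha))\,Z(\alpha).
$$

The map $Y$ is continuous and has rank at most $s$. Also

$$
\|Y-Z\|^2\le\sum_i\big(1-f_\alpha(\omega_i)\big)^2\omega_i+m\tau .
$$

The terms with $i\le a$ vanish. Each of the $\nu-1$ terms with $a<i\le s$ is at most $\sigma_{s+1}^2+2\tau$, because it vanishes unless $\omega_i<\omega_{s+1}+\delta$. Each term with $i>s$ is at most $\sigma_i^2+\tau$. Taking $\tau=\eta/(3m)$ proves the bound.

If $k=2$, then $a=s$, so $f_\alpha(H)$ is a continuous orthogonal projector of rank $s$. Its range is a trivial bundle. Hence $f_\alpha(H)=BB^\top$ with $B(\alpha)\in\mathbb R^{m\times s}$ continuous, and $Y=B(B^\top Z)$ has width $s$. ∎

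*Proof of Lemma 3(b).* Put $w=s+k-1$. If $w\ge m$, take $Y=Z$. Otherwise, by uniform approximation, we may assume that $Z$ is polynomial. Let $H=ZZ^\top$, with eigenvalues $\omega_1\ge\dots\ge\omega_m$. Let $U(\alpha)\in\mathbb R^{m\times s}$ be a semialgebraic choice of orthonormal eigenvectors for $\omega_1,\dots,\omega_s$. It need not be continuous.

For fixed $\alpha$, the matrices $G\in\mathbb R^{m\times w}$ with $\operatorname{rank}U(\alpha)^\top G<s$ form a set of codimension $w-s+1=k$. So there is a single $G$ of full column rank such that $U(\alpha)^\top G$ has rank $s$ for all $\alpha$.

Let $P_t(\alpha)$ be the orthogonal projector onto the range of $e^{tH(\alpha)}G$. Differentiation gives $\dot P_t=(I-P_t)HP_t+P_tH(I-P_t)$. Therefore

$$
\frac{d}{dt}\operatorname{tr}(P_tH)=2\|(I-P_t)HP_t\|^2\ge0 .
$$

Fix $\alpha$, and extend the columns of $U(\alpha)$ to an orthonormal eigenbasis $u_1,\dots,u_m$. For each $j\le s$, the range of $G$ contains a vector of the form $u_j+\sum_{i>s}c_{ij}u_i$. Multiply this vector by $e^{t(H-\omega_jI)}$ and let $t\to\infty$. The limit is an eigenvector with eigenvalue $\omega_j$, and the $s$ limits are linearly independent. Hence $\lim_t\operatorname{tr}(P_tH)\ge\omega_1+\dots+\omega_s$.

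The open sets $\{\alpha:\operatorname{tr}(P_tH)>\omega_1+\dots+\omega_s-\eta\}$ thus increase with $t$ and cover $\Delta$. By compactness, one of them equals $\Delta$. For that $t$, put $B=e^{tH}G$ and $A=(B^\top B)^{-1}B^\top Z$. Then

$$
\|Z-BA\|^2=\operatorname{tr}H-\operatorname{tr}(P_tH)\le T_s(Z)+\eta.\qquad ∎
$$

### A.2 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* The update $\alpha_iE_i$ has rank at most $r$ and gain $r\alpha_i^2/2$. Since $\max_i\alpha_i\ge1/k$, we get $g\ge r/(2k^2)$.

Apply Lemma 4 to $\alpha\mapsto(\tau_i(X(\alpha)))_{i\le k}$ on $\Delta$. At the resulting preference, write $X=X(\alpha^*)$, $\tau_i=\tau_i(X)$ and $\tau=\min_i\tau_i$. The gain there is $\tau-Q(X)/2$. If $\tau\le0$, we are done.

Otherwise, let $P$ project onto the row space of $X$, and put $s_i=\operatorname{tr}(E_iP)=\|E_iP\|^2$. Then $s_i\le r$ and $\sum_is_i\le s$. Since $XP=X$, we have $\tau_i=\langle E_iX,E_iP\rangle$. So $s_i>0$ and $\|E_iX\|^2\ge\tau_i^2/s_i$. Summing over $i$ gives

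$$
Q(X)\ge\sum_i\tau_i^2\Big(\frac\kappa{s_i}-\frac{\kappa-1}r\Big)\ge\tau^2\Big(\frac{\kappa k^2}{s}-\frac{(\kappa-1)k}{r}\Big)=\frac{k^2\tau^2}{r\psi_s}.
$$

The second inequality uses that each coefficient is positive and that $\sum_i1/s_i\ge k^2/s$. Maximizing $\tau-k^2\tau^2/(2r\psi_s)$ over $\tau$ gives $\psi_sr/(2k^2)$. ∎

*Proof of Proposition 2.* Let $S$ be any continuous map from $K_\nu$ to the singular $\nu\times\nu$ matrices. Apply Lemma 4 to the symmetric part of $S$, and compare the resulting point $N$ with $vv^\top$ for a unit vector $v\in\ker S(N)$. This gives

$$
\langle N,S(N)\rangle\le0\qquad\text{for some }N\in K_\nu. \tag{7}
$$

(a) Here $a=0$ and $\nu=s+1$, so (7) applies to $S=Y$. The gain at that point is $\langle N,Y\rangle-\|Y\|^2/2\le0$. On the other hand, $g\ge\sigma_1(N)^2/2\ge1/(2\nu^2)$.

(b) Note that $\|N\|\le1$ on $K_\nu$. If $\|Y-M(N)\|>1$ for some $N$, we are done. Otherwise, partition $Y$ into blocks of sizes $a$ and $\nu$. The block $Y_{11}$ is invertible, with $\|Y_{11}^{-1}\|_{\rm op}\le1/(R-1)$, and $\|Y_{12}\|,\|Y_{21}\|\le1$. Let $S=Y_{22}-Y_{21}Y_{11}^{-1}Y_{12}$, with $S=Y$ if $a=0$.

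The map $S$ is continuous. It is singular because $Y$ has size $s+1$ and rank at most $s$. Also $\|S-Y_{22}\|\le1/(R-1)$. At the point given by (7), we have $\|S-N\|\ge\|N\|$. Thus $\|Y-M(N)\|\ge\|N\|-1/(R-1)$, which implies the claim. ∎

### A.3 Proofs of Theorems 3 and 1

*Proof of Theorem 3.* Apply Lemma 3(a) to $Z=M_\alpha$, and write $x=\sigma_{s+1}^2$. We have $T_r\ge T_s+(s-r)x$ and $T_s\ge x$. Since $\rho^*\ge1$ and $\rho^*(s+1-r)\ge\nu$,

$$
T_s+(\nu-1)x=(T_s-x)+\nu x\le\rho^*\big((T_s-x)+(s+1-r)x\big)\le\rho^*T_r .
$$

This proves the upper bound.

For the lower bound, suppose $1\le\rho<\rho^*$. Then $\rho^*=\nu/(s+1-r)>1$, and hence $a<r$. In instance (5), $T_r(M(N))$ is the sum of the $s+1-r$ smallest squared eigenvalues of $N$. It is therefore at most $\|N\|^2/\rho^*$. By Proposition 2(b) and $\|N\|^2\ge1/\nu$, every adapter of rank $s$ has a preference with

$$
\|Y-M_\alpha\|^2-\rho\,T_r(M_\alpha)\ge\frac{1-\rho/\rho^*}{\nu}-\frac2{R-1}. \tag{8}
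$$

The right side is positive for large $R$. ∎

*Proof of Theorem 1.* **Upper bounds.** Lemma 1 gives width $kr$. For $\kappa<\infty$, let $\Xi_\alpha$ equal $X_v$ with probability $\varphi\lambda_v(\alpha)$, and $0$ otherwise. Its mean is $\bar X(\alpha)$, which has rank at most $kr$. Its expected rank is at most $\varphi r$, and $\mathbb E\,\Gamma_\alpha(\Xi_\alpha)\ge\varphi g(\alpha)-\eta$.

The map $Z$ in Algorithm 1 is continuous. Apply Lemma 3(a) with $s=\lceil h\rceil+\mu-1$. Since $T_s+(\mu-1)\sigma_{s+1}^2\le T_{\lceil h\rceil}$, we obtain an adapter $Y$ of rank $s$ with $\|Y-Z\|^2\le T_{\lceil h\rceil}(Z)+\eta$. Lemma 2 now gives

$$
\Gamma_\alpha(Y(\alpha))\ge\varphi g(\alpha)-(1+\kappa/2)\eta ,
$$

and $\eta$ is arbitrary.

**Lower bounds.** If $s<\mu$, Proposition 2(a) contradicts (2) for small $\eta$. This includes $s=0$.

For $1\le s\le kr$ and finite $\kappa$, rearranging (3) shows that $s<h$ is equivalent to $\psi_s<\varphi$. In that case Proposition 1 contradicts (2) for every $\eta<(\varphi-\psi_s)r/(2k^2)$. For $\kappa=\infty$, use a sufficiently large finite condition number.

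Finally, let $\varphi=1$, $\mu\ge2$ and $s=r+\mu-2$. Then $\rho^*=\mu/(\mu-1)>1$. For the losses (5),

$$
g(\alpha)-\Gamma_\alpha(Y)=\tfrac12\big(\|Y-M_\alpha\|^2-T_r(M_\alpha)\big).
$$

So (8) with $\rho=1$ contradicts (2) for small $\eta$. When $\mu=1$, the bound $s^*\ge r$ follows from $h\ge r$.

**DPO losses.** Let $\kappa>1$. Up to additive constants, each instance above has the form $\frac12\langle X,\mathcal HX\rangle-\langle M_i,X\rangle$. We may assume $I\preceq\mathcal H\preceq\kappa_0I$ for some finite $\kappa_0<\kappa$, because the condition $s<h$ is open in $\kappa$. Write $\mathcal H-I=\sum_{j=1}^d\Psi_j\otimes\Psi_j$.

Give client $i$ a dataset of $2d+1$ preference pairs, with feature differences $\pm\sqrt2\,\Psi_j$ and $2tM_i$. With a suitable ridge coefficient, $2d+1$ times its loss (1) equals

$$
L_i^t(X)=\tfrac12\|X\|^2+\ell(2t\langle M_i,X\rangle)+\sum_j\Big(\ell(\sqrt2\langle\Psi_j,X\rangle)+\ell(-\sqrt2\langle\Psi_j,X\rangle)\Big).
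$$

Since $0\le\ell''\le1/4$, its Hessian lies between $I$ and $(\kappa_0+t^2\|M_i\|^2)I$. Assumption 2 therefore holds for small $t$.

The expansion $\ell(z)=\log2-z/2+z^2/8+O(z^4)$ shows that the rescaled gain $t^{-2}\big(L^t_\alpha(0)-L^t_\alpha(tX)\big)$ converges to the quadratic gain as $t\to0$. The convergence is uniform in $\alpha$ and in bounded $X$. By strong convexity, the rescaled gain is at most $\langle M_\alpha,X\rangle-\|X\|^2/2$. Hence all $X$ with rescaled gain at least $-1$ lie in a fixed bounded set, and the rescaled $g$ also converges uniformly. Each quadratic lower bound holds with a positive margin, so it persists for small $t$. ∎

### A.4 Proof of Theorem 2

*Proof.* Clearly $s^*\le w^*$. The bound $kr$ is Lemma 1. The bound $\lceil h\rceil+k-1$ follows as in Theorem 1, using Lemma 3(b) with $s=\lceil h\rceil$. For $k=2$, use the last statement of Lemma 3(a).

Now let $\varphi=1$, $r\ge2$ and $\kappa>1$. Put $t=\lfloor(k-1)/2\rfloor$ and $a=r-1$. Since $w^*\ge h\ge r$, we may assume $t\ge1$.

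**An embedded projective space.** Identify $\mathbb R^{t+1}$ isometrically with the real polynomials of degree at most $t$, under the $L^2[0,1]$ norm. For $v\in S^t$, the square $v^2$ has degree at most $2t$ and integral one. It therefore lies in an affine space of dimension $2t\le k-1$. The square determines $\pm v$, and the differential $u\mapsto2uv$ is injective.

Composing with an affine injection gives an even map $\iota:S^t\to\Delta$ that induces a smooth embedding of projective space. So there is a smooth, compactly supported matrix-valued function $F$ on $\mathbb R^k$ with $F(\iota(v))=vv^\top$.

**The losses.** Use matrices with row blocks of sizes $a,\ t+1$ and column blocks of sizes $a,\ t+1,\ k$. Put

$$
M_i=\begin{pmatrix}I_a&0&e_1e_i^\top\\0&0&0\end{pmatrix}.
$$

Then $M_\alpha$ has rank $r-1$. Let $x(Y)\in\mathbb R^k$ be the first row of the block $Y_{13}$, so that $x(M_\alpha)=\alpha$. Let $\chi$ be smooth, compactly supported and equal to $1$ near $0$. Define

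$$
J(Y)=\chi(Y_{22})\,\langle F(x(Y)),Y_{22}\rangle,\qquad L_i(Y)=\tfrac12\|Y-M_i\|^2-\varepsilon J(Y).
$$

The Hessian of $J$ is bounded, so Assumption 2 holds for small $\varepsilon$.

We have $J(M_\alpha)=0$. The gradient $D_\alpha=\nabla J(M_\alpha)$ equals $F(\alpha)$ in block $(2,2)$ and vanishes elsewhere. With $E=Y-M_\alpha$, Taylor's theorem gives, uniformly in $\alpha$ and $E$,

$$
L_\alpha(Y)-L_\alpha(M_\alpha)=\tfrac12\|E-\varepsilon D_\alpha\|^2-\tfrac12\varepsilon^2\|D_\alpha\|^2+O(\varepsilon\|E\|^2). \tag{9}
$$

**The obstruction.** Suppose $Y=BA$ has width $w$ and satisfies (2) with $\eta=\varepsilon^3$. Comparing $Y$ with $M_\alpha$ in (9) gives $\|E\|=O(\varepsilon)$ on all of $\Delta$. At $\alpha=\iota(v)$, the matrix $M_\alpha+\varepsilon D_\alpha$ has rank $r$. Comparing $Y$ with it gives $\|E-\varepsilon D_\alpha\|=O(\varepsilon^{3/2})$.

Partition $B$ by rows and $A$ by columns, so that $Y_{ij}=B_iA_j$. For small $\varepsilon$, the block $Y_{11}=B_1A_1=I+O(\varepsilon)$ is invertible on all of $\Delta$. Hence $\ker B_1(\alpha)$ is a vector bundle of rank $w-a$ over $\Delta$, and it is trivial. Evaluating all matrices at $\iota(v)$, set

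$$
z(v)=\big(I-A_1Y_{11}^{-1}B_1\big)A_2\,v .
$$

The map $z$ is continuous and odd, and $B_1z(v)=0$. It does not vanish, because

$$
B_2z(v)=\big(Y_{22}-Y_{21}Y_{11}^{-1}Y_{12}\big)v=\varepsilon v+O(\varepsilon^{3/2}).
$$

In a trivialization of the bundle, $z$ is a continuous odd map $S^t\to\mathbb R^{w-a}\setminus\{0\}$. Borsuk–Ulam gives $w-a\ge t+1$, that is, $w\ge r+t$. ∎

### A.5 Proofs of Theorem 4 and Corollary 1

*Proof of Theorem 4.* (a) Take the triangulation of Lemma 1. Let $\lambda_{(q+1)}$ be the $(q+1)$-th largest barycentric coordinate, and put $u_v=\max\{0,\lambda_v-\lambda_{(q+1)}\}$. For $\delta\in(0,1]$, define

$$
X(\alpha)=\frac{\sum_vu_v(\alpha)X_v}{\max\{\delta,\ \sum_vu_v(\alpha)\}} .
$$

At most $q$ of the $u_v$ are positive, so the rank is at most $qr\le s$. The Lipschitz constant is $O(1/\delta)$. Where $\sum_vu_v\ge\delta$, concavity gives a gain of at least $g-\eta$.

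Elsewhere, the $q+1$ largest coordinates are within $\delta$ of one another. In each simplex of the triangulation, this confines $q$ independent linear functions to intervals of length $O(\delta)$. The exceptional set therefore has volume $O(\delta^q)$. Take $\delta$ proportional to $1/\Lambda$. Bounded values of $\Lambda$ are covered by enlarging $C$.

(b) Put $j=q+1$, and take instance (4) for $j$ clients, with a large finite condition number if $\kappa=\infty$. By Proposition 1, there is a $c_0>0$ such that every adapter of rank $s$ has a preference at which $\varphi g-\Gamma\ge c_0$.

In the linear term of each loss, replace $E_i$ by $2E_i-\frac1j\sum_lE_l$. The original family of weighted losses now appears on the sub-simplex where all weights are at least $1/(2j)$. So a failing preference can be found in that sub-simplex. Give clients $j+1,\dots,k$ the loss of client $j$.

A uniform preference can be written as $\alpha=(\beta_1,\dots,\beta_q,\beta_j\zeta)$. Here $\zeta$ is uniform on $\Delta_{k-j}$, and $\beta$ is independent of $\zeta$ with law $\operatorname{Dirichlet}(1,\dots,1,k-q)$. The weighted loss depends only on $\beta$. For each fixed $\zeta$, the adapter is $\Lambda$-Lipschitz in $\beta$, and it has a failing point $\beta^*$ whose coordinates are all at least $1/(2j)$.

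The function $(\beta,X)\mapsto\varphi g(\beta)-\Gamma_\beta(X)$ is Lipschitz on bounded sets, and tends to $+\infty$ uniformly as $\|X\|\to\infty$. Along the adapter it is therefore at least $c_0/2$ on a ball of radius $c_1/\Lambda$ around $\beta^*$, where $c_1>0$ depends only on the losses. For small $c_1$, the density of $\beta$ is bounded below on this $q$-dimensional ball. Integrating over $\zeta$ proves the claim. ∎

*Proof of Corollary 1.* Since $s<s^*$, there are losses and an $\eta>0$ for which no adapter of rank $s$ satisfies (2) with error $2\eta$. Suppose that at each preference some member $X^j$ of the family has gain at least $\varphi g-\eta$. The open sets on which the members have gain above $\varphi g-2\eta$ then cover $\Delta$.

Take a partition of unity $u_j$ subordinate to this cover. The adapter $\sum_ju_jX^j$ has rank at most $s$. By concavity it satisfies (2) with error $2\eta$, which is a contradiction. ∎
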